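\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\Li}{Li}

\title{\bf The Exact Range of Contemporaneous Correlation in Bivariate INGARCH Processes With a Copula on the Waiting Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piancastelli, Barreto-Souza and Ombao (2020) introduced the bivariate conditional Poisson (BCP) INGARCH process to widen the range of contemporaneous correlation between two count time series. They left open the range of a competing model with Poisson conditional marginals, in which a copula links exponential waiting times. We determine this range. When the smaller conditional mean is $r$ times the larger, the conditional correlations obtained by varying the copula and the size of the means form exactly the interval $[-\kappa,\sqrt r]$, where $e^{-\kappa\sqrt r}+e^{-\kappa/\sqrt r}=1$. In particular, the correlation is never below $-\log2$, and this value is reached only when both means equal $\log 2$. The bounds persist if the copula depends on the means, on the past, and on the waiting times already drawn. For stationary linear models with non-negative coefficients and finite mean, the lower bound, taken at the ratio of the stationary means, holds for the cross-correlation at every lag. We also show that no fixed coupling of two Poisson processes keeps the absolute correlation above $4/\{4+\log(\lambda_+/\lambda_-)\}$ for all means in $[\lambda_-,\lambda_+]$, and that this bound is sharp for large means. In contrast, the BCP distribution with a single dependence parameter can keep it asymptotically at one if and only if $\lambda_+=o(\lambda_-^2)$.
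\end{abstract}

\noindent{\it\textbf{Keywords}:} Antithetic variables; Copula; Cross-correlation; Multivariate count time series; Renewal equation.

\section{Introduction}\label{intro}

Counts recorded at the same time, such as the cases of a disease in two cities, often remain correlated after conditioning on their past. A model for such data should be able to reproduce that correlation, so it is important to know which values the model permits.

In the INteger-valued Generalized AutoRegressive Conditional Heteroscedastic (INGARCH) approach, the answer depends on the bivariate conditional distribution. The model of \citet{liu2012} uses a common Poisson shock and permits only non-negative correlation. The model of \citet{cuizhu2018} permits both signs, within a narrow range. To remove these restrictions, \citet{pbo2020} built an INGARCH process on the bivariate conditional Poisson (BCP) distribution of \citet{berplu2004}. Its conditional correlation can approach $-1$ and $1$. The price is that the two series are treated asymmetrically and only one of them is conditionally Poisson.

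Another approach is due to \citet{foketal2020}. Each count is the number of arrivals of a Poisson process, and a copula links the $l$-th waiting times of the different processes, for every $l$. All conditional marginals are Poisson, the dimension is arbitrary, and the copula is unrestricted. The same construction underlies the network autoregressions of \citet{armfok2024}. If it also gave a broad range of correlation, it would improve on the BCP model in all these respects at no loss in range. \citet[Section 1 and Subsection 2.2]{pbo2020} raise this comparison and leave it undecided, because the correlation of the copula model is not available explicitly.

We settle the comparison with a sharp lower bound. Let $\lambda_1,\lambda_2$ be the conditional means and $r=\min(\lambda_1,\lambda_2)/\max(\lambda_1,\lambda_2)$. Define $\kappa(r)>0$ by
\begin{equation}\label{kappa}
e^{-\kappa(r)\sqrt r}+e^{-\kappa(r)/\sqrt r}=1 .
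\end{equation}
We prove that, for every copula, the conditional correlation lies in
\[
\big[-\kappa(r),\sqrt r\,\big]\subseteq[-\log 2,1].
\]
For each $r$ the whole interval is attained, at the means with that ratio for which $e^{-\lambda_1}+e^{-\lambda_2}=1$. The bounds hold even if the copula is chosen afresh for each waiting time in the light of everything drawn before. Hence neither a richer copula family nor a dynamic copula can remove them. The BCP distribution goes below $-\log2$ as soon as $\lambda_1\ge1$ and $\lambda_2\ge3$. Our second result concerns the larger class of \citet{debtru2019}, where the two Poisson processes have an arbitrary but fixed joint law. It bounds the correlation that can be maintained while the means vary over an interval.

Several ingredients are classical. The extreme correlations of two Poisson variables with an unrestricted joint law come from the Fr\'echet bounds; see \citet{grietal1979} and \citet{chietal2017}. They tend to $\pm1$ as the means grow, so they give no uniform restriction. The smallest correlation of two exponential variables is $1-\pi^2/6\approx-0.645$ \citep{mor1967}. Bivariate renewal theory describes the counts for a fixed copula and large means \citep{hun1974}, and Fr\'echet bounds were applied to two-dimensional renewal functions by \citet{hun1977}. These results suggest $1-\pi^2/6$ as the lower limit for the counts, but that value is not a valid bound, since $-\log2\approx-0.693$. To our knowledge, no sharp bound valid for all means was known. The main new step is Lemma \ref{key}, which identifies linear supersolutions of the renewal equation for the smallest covariance.

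Section \ref{model} defines the processes and derives this renewal equation. Section \ref{range} gives the range of the conditional correlation and the bounds for stationary cross-correlations. Section \ref{comparison} treats general couplings of Poisson processes and compares them with the BCP distribution. Section \ref{conclusion} lists some open questions.

\section{Waiting-time INGARCH processes}\label{model}

We first define the baseline distribution, in a form more general than that of \citet{foketal2020}.

\begin{definition}\label{pair}(Waiting-time pair).
Let $\{\mathcal G_l\}_{l\ge0}$ be a filtration. For $l\geq1$, let $(X_{1l},X_{2l})$ be $\mathcal G_l$-measurable, and suppose that each of $X_{1l}$ and $X_{2l}$ is standard exponential conditionally on $\mathcal G_{l-1}$. Put
\[
S_{ij}=X_{i1}+\dots+X_{ij},\qquad N_i(x)=\#\{j\ge1:S_{ij}\le x\},\qquad i=1,2 .
\]
We call $(N_1,N_2)$ a waiting-time pair. It has a fixed copula if the vectors $(X_{1l},X_{2l})$, $l\ge1$, are independent and identically distributed.
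\end{definition}

Both $N_1$ and $N_2$ are Poisson processes of unit rate, so $N_i(x)$ has mean and variance $x$.

\begin{definition}\label{process}(Waiting-time INGARCH process).
Let $\bm Y_t=(Y_{1t},Y_{2t})^\top$ be adapted to a filtration $\{\mathcal F_t\}$, and let $\bm\lambda_t=(\lambda_{1t},\lambda_{2t})^\top$ be positive and $\mathcal F_{t-1}$-measurable. We say that $\{\bm Y_t\}$ is a waiting-time INGARCH(1,1) process if, given $\mathcal F_{t-1}$, the vector $\bm Y_t$ is distributed as $(N_1(\lambda_{1t}),N_2(\lambda_{2t}))^\top$ for a waiting-time pair whose law may depend on $\mathcal F_{t-1}$, and
\begin{equation}\label{dynamics}
\bm\lambda_t=\bm\omega+\bm A\bm\lambda_{t-1}+\bm B\bm Y_{t-1},
\end{equation}
where $\bm\omega\in(0,\infty)^2$ and the $2\times2$ matrices $\bm A$ and $\bm B$ have non-negative entries.
\end{definition}

\begin{remark}
The bivariate linear model of \citet{foketal2020} is the case where one fixed copula is used at all times. Our results on conditional correlation do not use (\ref{dynamics}). They apply equally to log-linear or network dynamics, and to any two components of a model of higher dimension.
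\end{remark}

\subsection{Extreme pairs}

Two fixed copulas are extreme. In the \emph{identical} pair, $X_{1l}=X_{2l}$, so $N_1=N_2$ and $\cov(N_1(x),N_2(y))=\min(x,y)$. In the \emph{antithetic} pair, the vectors of waiting times are independent copies of
\[
(X_1,X_2)=\big(-\log U,\,-\log(1-U)\big),\qquad U\sim\mbox{Uniform}(0,1).
\]
For the antithetic pair we write
\[
\Phi(x,y)=-\cov(N_1(x),N_2(y)),\qquad x,y\ge0 .
\]
The next lemma is a standard concordance argument in the spirit of \citet{tch1980}. We give the proof because Definition \ref{pair} allows adaptive copulas.

\begin{lemma}\label{extreme}
For every waiting-time pair and all $x,y>0$,
\[
-\Phi(x,y)\le\cov(N_1(x),N_2(y))\le\min(x,y).
\]
Every value in this interval is attained by a pair with a fixed copula.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{series}
E\{N_1(x)N_2(y)\}=\sum_{j,k\ge1}P(S_{1j}\le x,\,S_{2k}\le y).
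\end{equation}
Fix $j$ and $k$, and take a sequence of antithetic waiting times independent of all the $\mathcal G_l$. Let $P_m$ be the probability of $\{S_{1j}\le x,S_{2k}\le y\}$ when the original waiting times are used for $l\le m$ and the antithetic ones for $l>m$.

To compare $P_m$ with $P_{m-1}$, condition on $\mathcal G_{m-1}$ and on the antithetic vectors with index greater than $m$. The event then requires the two coordinates of the $m$-th vector to lie below two known thresholds in $[-\infty,\infty]$. Both candidates for that vector have standard exponential marginals, and the antithetic one attains the lower Fr\'echet bound. Hence $P_m\ge P_{m-1}$, and so $P_{\max(j,k)}\ge P_0$. Thus the antithetic pair minimizes every term of (\ref{series}). By the upper Fr\'echet bound, the identical pair maximizes every term.

Finally, let each vector of waiting times be identical with probability $\theta$ and antithetic otherwise, independently over $l$. Each term of (\ref{series}) is a polynomial in $\theta$, bounded on $[0,1]$ by its value at $\theta=1$. The sum is therefore continuous in $\theta$ and takes all intermediate values.
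\end{proof}

\subsection{A renewal equation}

For $x,y>0$ we use the notation
\begin{equation}\label{notation}
p=e^{-x},\quad q=e^{-y},\quad w=1-p-q,\quad \bar x=-\log(1-q),\quad \bar y=-\log(1-p).
\end{equation}
If $p+q<1$, then $x>\bar x$ and $y>\bar y$. If $p+q=1$, then $x=\bar x$ and $y=\bar y$. Let $\Li_2(z)=\sum_{n\ge1}z^n/n^2$ be the dilogarithm. We need its derivative $-\log(1-z)/z$ and Euler's identity
\begin{equation}\label{euler}
\Li_2(z)+\Li_2(1-z)=\pi^2/6-\log z\,\log(1-z),\qquad 0<z<1 .
\end{equation}
Put $c_0=\pi^2/6-1=0.6449\ldots$ and, for $p+q\le1$,
\begin{gather*}
f(p,q)=c_0+p+q-\Li_2(p)-\Li_2(q),\\
M_1(p,q)=w+\bar x+q(x-\bar x),\qquad M_2(p,q)=w+\bar y+p(y-\bar y).
\end{gather*}

\begin{lemma}\label{renewal}
If $p+q\ge1$, then $\Phi(x,y)=xy$. If $p+q<1$, then, with $D=\{X_1\le x,X_2\le y\}$,
\begin{gather}
\Phi(x,y)=f(p,q)+E\big[\Phi(x-X_1,y-X_2)1_D\big],\label{ren}\\
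E[(x-X_1)1_D]=x-M_1(p,q),\qquad E[(y-X_2)1_D]=y-M_2(p,q).\label{drift}
\end{gather}
\end{lemma}

\begin{proof}
Let $(X_1,X_2)$ be the first vector of waiting times. The product $N_1(x)N_2(y)$ vanishes outside $D=\{p\le U\le1-q\}$. This gives the first claim.

Let $p+q<1$, $u=x-X_1$ and $v=y-X_2$. On $D$, the conditional mean of $N_1(x)N_2(y)$ given $U$ is $(1+u)(1+v)-\Phi(u,v)$. So (\ref{ren}) holds with $f$ replaced by $xy-J$, where
\[
J=\int_p^{1-q}\Big(1+\log\frac zp\Big)\Big(1+\log\frac{1-z}q\Big)\,dz .
\]
Since $\int_p^{1-q}\{1+\log((1-z)/q)\}\,dz=(1-p)(y-\bar y)$, we obtain
\[
\frac{\partial J}{\partial p}=-(1+y-\bar y)-\frac{(1-p)(y-\bar y)}p=-1-\frac{y-\bar y}p .
\]
Hence $\partial(xy-J)/\partial p=1-\bar y/p=\partial f/\partial p$. At $p=1-q$ we have $J=0$, and $xy=f$ by (\ref{euler}). Therefore $xy-J=f$.

Lastly, $E[u1_D]=\int_p^{1-q}\log(z/p)\,dz=(1-q)(x-\bar x)-w=x-M_1$. The other identity in (\ref{drift}) follows by symmetry.
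\end{proof}

\section{Range of contemporaneous correlation}\label{range}

\subsection{Linear supersolutions}

Consider the curve
\[
\Gamma=\{(x,y)\in(0,\infty)^2:\ e^{-x}+e^{-y}=1\}.
\]
Every ray from the origin into the open quadrant meets $\Gamma$ exactly once. For $x,y>0$, let $K=K(x,y)$ be the unique positive solution of
\[
e^{-K/x}+e^{-K/y}=1 .
\]
The function $K$ is symmetric and homogeneous of degree one, and $K(1,1)=\log2$. We have $K(x,y)=xy$ on $\Gamma$, and $K(x,y)>xy$ when $p+q>1$. Comparison with (\ref{kappa}) gives
\begin{equation}\label{Kkappa}
K(x,y)=\kappa(r)\sqrt{xy},\qquad r=\min(x,y)/\max(x,y).
\end{equation}
By Lemma \ref{renewal}, $\Phi=K$ on $\Gamma$. Our aim is to show that $\Phi\le K$ everywhere.

We call $(a,b)\in(0,\infty)^2$ \emph{admissible} if $ax+by\ge xy$ on $\Gamma$. By homogeneity, this is equivalent to $ax+by\ge K(x,y)$ for all $x,y>0$.

\begin{lemma}\label{support}
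For all $x,y>0$, $K(x,y)=\min\{ax+by:(a,b)\mbox{ admissible}\}$. In particular, $K$ is concave.
\end{lemma}

\begin{proof}
By homogeneity it suffices to show that the minimum is attained at each $(x_0,y_0)\in\Gamma$. Put $p_0=e^{-x_0}$, $H=p_0x_0+(1-p_0)y_0$, $a=(1-p_0)y_0^2/H$ and $b=p_0x_0^2/H$. Parametrize $\Gamma$ by $x=-\log p$ and $y=-\log(1-p)$, and let $g(p)=a/y+b/x$. Then $g(p_0)=1$, and we must show that $g\ge1$.

The derivative $g'(p)=b/(px^2)-a/\{(1-p)y^2\}$ has the sign of $R(p_0)-R(p)$, where $R(p)=px^2/\{(1-p)y^2\}$. Since $x\le(1-p)/p$ and $y\le p/(1-p)$,
\[
p(1-p)\,\frac{d\log R}{dp}=1-\frac{2(1-p)}x-\frac{2p}y\le1-2p-2(1-p)<0 .
\]
So $R$ is decreasing, and $g$ is smallest at $p_0$.
\end{proof}

The next lemma is the core of the paper. It shows that a linear function that dominates $\Phi$ on $\Gamma$ is a strict supersolution of (\ref{ren}) in the whole region beyond $\Gamma$.

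\begin{lemma}\label{key}
If $(a,b)$ is admissible, then
\[
F(p,q):=aM_1(p,q)+bM_2(p,q)-f(p,q)>0
\]
on the triangle $T=\{(p,q):p>0,\ q>0,\ p+q<1\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the boundary of $T$.} At a point with $p+q=1$ and $p,q>0$, the function $F$ is continuous and equals $ax+by-xy\ge0$. On $T$ we have $f\le c_0$, because $\Li_2(z)\ge z$. Using $\bar x\ge q$ and $\bar y\ge p$, we also have
\[
M_1\ge\max(1-p,\,qx),\qquad M_2\ge\max(1-q,\,py).
\]
Hence $F\to\infty$ when one of $p,q$ tends to zero and the other has a positive limit. When both tend to zero, $\liminf F\ge a+b-c_0\ge\log2-c_0>0$.

Suppose that the lemma is false. By the above, $F$ then attains its minimum over $T$ at some $(p,q)\in T$, where $F\le0$ and $\nabla F=0$. The problem is unchanged if we interchange $p$ with $q$ and $a$ with $b$. We may therefore assume $p\ge q$, so that $\bar y\ge\bar x$.

\medskip
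\emph{Step 2: the critical point.} We have $\partial M_1/\partial p=-(p+q)/p$, $\partial M_2/\partial p=y-\bar y$ and $\partial f/\partial p=1-\bar y/p$, with symmetric formulas for $q$. So $\nabla F=0$ reads
\begin{align}
a(p+q)&=bp(y-\bar y)+\bar y-p,\label{crit1}\\
b(p+q)&=aq(x-\bar x)+\bar x-q.\label{crit2}
\end{align}
We use these equations to eliminate $bp(y-\bar y)$ and $aq(x-\bar x)$ from $F$. The result is
\begin{equation}\label{Fcrit}
F=a(1+\bar x)+b(1+\bar y)-c_0-k(\bar x)-k(\bar y),
\end{equation}
where
\[
k(z)=z-\Li_2(1-e^{-z})=\int_0^z\Big(1-\frac v{e^v-1}\Big)\,dv .
\]
The integrand is increasing, so $k$ is convex. The elementary inequality $v/(e^v-1)\ge1-v/2$ gives both $k(z)\le z^2/4$ and
\[
\frac{\bar y}p=\bar y+\frac{\bar y}{e^{\bar y}-1}\ge1+\frac{\bar y}2 .
\]
By (\ref{crit1}) and $p+q\le2p$, it follows that $a\ge(\bar y-p)/(2p)\ge\bar y/4\ge\bar x/4$. Thus $a\bar x\ge k(\bar x)$. Since $F\le0$, equation (\ref{Fcrit}) yields
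\begin{equation}\label{main}
a+b(1+\bar y)\le c_0+k(\bar y).
\end{equation}
We show that (\ref{main}) is impossible. We shall use the constant
\[
c_1=\Li_2(0.7)-c_0=1-\log(0.7)\log(0.3)-\Li_2(0.3)>1-0.430-0.327>0.24 .
\]

\emph{Step 3: the case $p\le0.7$.} Here $0<\bar y\le z_1$, where $z_1=\log(10/3)=1.2039\ldots$. The function $\psi(z)=a+b(1+z)-c_0-k(z)$ is concave, and $\psi(0)\ge\log2-c_0>0$. Next, $c_0+k(z_1)=z_1-c_1<1$. On the other hand,
\[
a+b(1+z_1)\ge a+2.2\,b\ge K(1,2.2)>1,
\]
because $e^{-1}+e^{-1/2.2}>0.367+0.634>1$. So $\psi(z_1)>0$. By concavity $\psi(\bar y)>0$, which contradicts (\ref{main}).

\medskip
\emph{Step 4: the case $p>0.7$.} Put $h=1-p=e^{-\bar y}=q+w$, and note that $\bar y>1$. Since $\Li_2$ is increasing, (\ref{main}) gives
\begin{equation}\label{large}
a+b(1+\bar y)\le\bar y-c_1 .
\end{equation}
In particular, $a\le\bar y$. The point $(x,\bar y)$ lies on $\Gamma$, so admissibility gives $a\ge\bar y-b\bar y/x$. We insert this in (\ref{large}) and use $x=-\log(1-h)\ge h/(1-h/2)$ to obtain
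\begin{equation}\label{blower}
c_1\le b\bar y\Big(\frac1x-1\Big)\le b\bar y\,\frac{1-3h/2}h .
\end{equation}
We now bound $b$ by means of (\ref{crit2}). We have
\[
x-\bar x=\log\Big(1+\frac wp\Big)\le\frac wp,\qquad \bar x-q\le\frac{q^2}{2(1-q)}\le\frac{q^2}{2p}.
\]
As $p+q\ge p$, $a\le\bar y$ and $qw\le h^2/4$, it follows that
\[
bp^2\le\bar y\,qw+\frac{q^2}2=(\bar y-1)qw+\frac{h^2-w^2}2\le\frac{(\bar y+1)h^2}4 .
\]
Together with (\ref{blower}), this gives
\[
c_1\le\frac14\cdot\bar y(\bar y+1)e^{-\bar y}\cdot\frac{1-3h/2}{(1-h)^2}.
\]
The function $z(z+1)e^{-z}$, $z\ge0$, is largest at $z=(1+\sqrt5)/2$, where it is less than $0.85$. The last factor is at most $9/8$, since $9(1-h)^2-8(1-3h/2)=(1-3h)^2$. Hence $c_1<0.85\times9/32<0.24$, a contradiction.
\end{proof}

\subsection{Conditional correlation}

We can now prove the main result.

\begin{theorem}\label{mainthm}
Let $\lambda_1,\lambda_2>0$ and $r=\min(\lambda_1,\lambda_2)/\max(\lambda_1,\lambda_2)$, and let $\kappa(r)$ be given by (\ref{kappa}).
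\begin{enumerate}
\item[(i)] Every waiting-time pair satisfies
\[
-\kappa(r)\le\corr\big(N_1(\lambda_1),N_2(\lambda_2)\big)\le\sqrt r .
\]
The first inequality is strict unless $e^{-\lambda_1}+e^{-\lambda_2}=1$.
\item[(ii)] If $e^{-\lambda_1}+e^{-\lambda_2}=1$, then every value in $[-\kappa(r),\sqrt r]$ is attained by a pair with a fixed copula. Such means exist for every $r\in(0,1]$.
\item[(iii)] We have $\kappa(r)\le\log2$, with equality only for $r=1$. The set of correlations over all waiting-time pairs and all means is $[-\log2,1]$, and the value $-\log2$ occurs only for $\lambda_1=\lambda_2=\log2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an admissible $(a,b)$. We claim that
\begin{equation}\label{claim}
\Phi(x,y)\le ax+by\quad\mbox{for all }x,y>0,\quad\mbox{with strict inequality off }\Gamma .
\end{equation}
If $p+q\ge1$, then $\Phi(x,y)=xy\le K(x,y)\le ax+by$, and the first inequality is strict when $p+q>1$. This covers all points with $x+y\le\log4$, because there $p+q\ge2\sqrt{pq}\ge1$.

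Suppose that (\ref{claim}) holds whenever $x+y\le n\log4$, and take a point with $x+y\le(n+1)\log4$ and $p+q<1$. We have $X_1+X_2=-\log\{U(1-U)\}\ge\log4$. So the induction hypothesis applies to $(x-X_1,y-X_2)$ almost surely on $D$. By Lemmas \ref{renewal} and \ref{key},
\[
\Phi(x,y)\le f+a(x-M_1)+b(y-M_2)=ax+by-F<ax+by .
\]
This proves (\ref{claim}).

Choosing $(a,b)$ to attain the minimum in Lemma \ref{support}, we get $\Phi\le K$, with strict inequality off $\Gamma$. On $\Gamma$ we know that $\Phi=K$. Parts (i) and (ii) now follow from Lemma \ref{extreme} and (\ref{Kkappa}), after division by $\sqrt{\lambda_1\lambda_2}$.

For (iii), write $\kappa=\kappa(r)$ and put (\ref{kappa}) in the form
\begin{equation}\label{product}
\big(e^{\kappa\sqrt r}-1\big)\big(e^{\kappa/\sqrt r}-1\big)=1 .
\end{equation}
By the Cauchy--Schwarz inequality applied to the two power series, the left side is at least $(e^\kappa-1)^2$, with equality only for $r=1$. So $\kappa\le\log2$, with equality only for $r=1$. The remaining statements follow from (i) and (ii).
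\end{proof}

\begin{remark}\label{smallr}
As $r\to0$ we have $\kappa(r)\sqrt r\to0$. Then (\ref{product}) shows that $z=\kappa(r)/\sqrt r$ satisfies $z\to\infty$ and $rze^z\to1$. Hence $\kappa(r)\sim\sqrt r\log(1/r)$. Counts with very unequal means are therefore nearly uncorrelated, whatever the copula.
\end{remark}

\begin{remark}\label{largemeans}
For large means the range is narrower, in agreement with the asymptotics of \citet{hun1974}. Let $\tilde f(x,y)$ equal $f(p,q)$ if $p+q<1$ and $xy$ otherwise. Iterating Lemma \ref{renewal} gives, with $S_{i0}=0$,
\[
\Phi(x,y)=E\sum_{l=0}^{\min\{N_1(x),N_2(y)\}}\tilde f(x-S_{1l},\,y-S_{2l}).
\]
The function $\tilde f$ is bounded, and it tends to $c_0$ as both arguments grow. For any $s>0$, the expected number of terms with an argument below $s$ is at most $2(s+1)$. Also $E\min\{N_1(x),N_2(y)\}\sim\min(x,y)$ as $\min(x,y)\to\infty$. Therefore $\Phi(x,y)\sim c_0\min(x,y)$, and for fixed $r$ the smallest correlation tends to $-c_0\sqrt r$. Table \ref{tab} gives some values.
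\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrr}
\toprule
Ratio of the means, $r$ & $1$ & $1/2$ & $1/4$ & $1/10$ & $1/100$\\
\midrule
Largest correlation, $\sqrt r$ & $1.000$ & $0.707$ & $0.500$ & $0.316$ & $0.100$\\
Smallest correlation, $-\kappa(r)$ & $-0.693$ & $-0.681$ & $-0.645$ & $-0.570$ & $-0.340$\\
Smallest for large means, $-c_0\sqrt r$ & $-0.645$ & $-0.456$ & $-0.322$ & $-0.204$ & $-0.064$\\
\bottomrule
\end{tabular}
\caption{Extreme correlations of waiting-time pairs.}\label{tab}
\end{table}

\subsection{Stationary cross-correlation}

We next show that the linear feedback in (\ref{dynamics}) cannot produce the negative correlation that the conditional distribution lacks. Let $\rho(\cdot)$ denote the spectral radius. When one fixed copula is used and $\rho(\bm A+\bm B)<1$, a stationary solution with finite mean exists \citep[Theorem 4]{debtru2019}.

\begin{theorem}\label{stationary}
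Let $\{(\bm Y_t,\bm\lambda_t)\}_{t\in\mathbb Z}$ be a strictly stationary waiting-time INGARCH(1,1) process with $\rho(\bm A+\bm B)<1$ and finite mean $\bm\mu=(\mu_1,\mu_2)^\top$. Put $r=\min(\mu_1,\mu_2)/\max(\mu_1,\mu_2)$. Then, for all $t,t'\in\mathbb Z$,
\[
\corr(Y_{1t},Y_{2t'})\ge-\kappa(r)\ge-\log2 .
\]
If $\bm A$ and $\bm B$ are diagonal, then also $\corr(Y_{1t},Y_{2t'})\le\sqrt r$. For every $r$, the values $-\kappa(r)$ and $\sqrt r$ are attained at $t=t'$ with $\bm A=\bm B=\bm0$.
\end{theorem}

\begin{proof}
The martingale differences $\bm\varepsilon_t=\bm Y_t-\bm\lambda_t$ satisfy $E(\varepsilon_{it}^2)=\mu_i$. By Theorem \ref{mainthm},
\[
-K(\lambda_{1t},\lambda_{2t})\le E(\varepsilon_{1t}\varepsilon_{2t}|\mathcal F_{t-1})\le\min(\lambda_{1t},\lambda_{2t}).
\]
Both $K$ and the minimum are concave. Jensen's inequality thus gives $-\kappa(r)\le\corr(\varepsilon_{1t},\varepsilon_{2t})\le\sqrt r$.

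Iterating $\bm\lambda_t-\bm\mu=(\bm A+\bm B)(\bm\lambda_{t-1}-\bm\mu)+\bm B\bm\varepsilon_{t-1}$, we obtain
\[
\bm Y_t-\bm\mu=\bm\varepsilon_t+\sum_{j\ge1}(\bm A+\bm B)^{j-1}\bm B\bm\varepsilon_{t-j},
\]
since the remainder tends to zero in $L^1$. The series converges in $L^2$. Hence $Y_{1t}-\mu_1=\sum_s\xi_s$ and $Y_{2t'}-\mu_2=\sum_s\eta_s$, where $\xi_s$ and $\eta_s$ are non-negative linear combinations of $\varepsilon_{1s}$ and $\varepsilon_{2s}$. Terms with different $s$ are orthogonal.

In $L^2$, the angle between two non-zero vectors of the cone spanned by $\varepsilon_{1s}$ and $\varepsilon_{2s}$ is at most the angle between $\varepsilon_{1s}$ and $\varepsilon_{2s}$. So $E(\xi_s\eta_s)\ge-\kappa(r)\|\xi_s\|_2\|\eta_s\|_2$. In the diagonal case, $\xi_s$ is a non-negative multiple of $\varepsilon_{1s}$ and $\eta_s$ is one of $\varepsilon_{2s}$, so also $E(\xi_s\eta_s)\le\sqrt r\,\|\xi_s\|_2\|\eta_s\|_2$. Both bounds follow on summing over $s$, because
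\[
\sum_s\|\xi_s\|_2\|\eta_s\|_2\le\{\mbox{Var}(Y_{1t})\,\mbox{Var}(Y_{2t'})\}^{1/2}.
\]
For the last statement, take $\bm\omega\in\Gamma$ and use Theorem \ref{mainthm}(ii).
\end{proof}

\section{Comparison to the BCP-INGARCH model}\label{comparison}

In the parameterization of \citet{pbo2020}, $(Z_1,Z_2)\sim\mbox{BCP}(\lambda_1,\lambda_2,\phi)$ means that $Z_1$ is Poisson with mean $\lambda_1$ and, given $Z_1$, the variable $Z_2$ is Poisson with mean $\lambda_2\exp\{\phi Z_1-\lambda_1(e^\phi-1)\}$. By their Equation (2), the correlation has the sign of $\phi$ and, for $\phi\ne0$,
\begin{equation}\label{bcp}
\frac1{\corr(Z_1,Z_2)^2}=\frac1{u\lambda_2}+\frac{e^u-1}u,\qquad u=\lambda_1(e^\phi-1)^2 .
\end{equation}
If $\lambda_1\ge1$ and $\lambda_2\ge3$, we can choose $\phi<0$ with $u=2/3$. The right side of (\ref{bcp}) is then less than $1.922$, so the correlation is below $-0.72$. By Theorem \ref{mainthm}, no waiting-time pair reaches this value at any means.

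The obstacle does not come from the Poisson marginals, whose Fr\'echet bounds tend to $\pm1$. One may therefore try to couple the two Poisson processes in some other way. In the models of \citet{debtru2019}, the counts are $(N_1(\lambda_{1t}),N_2(\lambda_{2t}))$ for Poisson processes with an arbitrary joint law that does not depend on $\bm\lambda_t$. Since $\bm\lambda_t$ moves over time, this one law has to serve a whole range of means. The following theorem shows how much correlation it can maintain.

\begin{theorem}\label{window}
Let $I=[\lambda_-,\lambda_+]\subset(0,\infty)$ and $L=\log(\lambda_+/\lambda_-)$. Any two unit-rate Poisson processes $N_1,N_2$ on a common probability space satisfy
\[
\min_{x,y\in I}\big|\corr(N_1(x),N_2(y))\big|\le\frac4{4+L}.
\]
Conversely, fix $L$ and a sign. Along any sequence $\lambda_-\to\infty$ there are joint laws for which the correlation converges to $\pm4/(4+L)$, with the chosen sign, uniformly on $I^2$.
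\end{theorem}

\begin{proof}
For $s\in[0,L]$, put $W_i(s)=\{N_i(\lambda_-e^s)-\lambda_-e^s\}/\sqrt{\lambda_-e^s}$. Then $E\{W_i(s)W_i(s')\}=e^{-|s-s'|/2}$. Let $\gamma=4/(4+L)$, and let $\nu$ be the probability measure on $[0,L]$ with mass $2/(4+L)$ at each endpoint and density $1/(4+L)$ in between. These are the classical weights for estimating the mean of an Ornstein--Uhlenbeck process \citep{gre1950}. Direct integration gives
\begin{equation}\label{equilibrium}
\int e^{-|s-s'|/2}\,\nu(ds')=\gamma\qquad\mbox{for all }s\in[0,L].
\end{equation}
So $V_i=\int W_i\,d\nu$ has variance $\gamma$, and
\[
\Big|\iint E\{W_1(s)W_2(s')\}\,\nu(ds)\,\nu(ds')\Big|=|E(V_1V_2)|\le\gamma .
\]
The integrand is continuous, so it either vanishes somewhere or has constant sign. The bound follows in both cases.

For the converse, let $G$ be a continuous centered Gaussian process on $[0,L]$ with covariance $e^{-|s-s'|/2}$, and let $V=\int G\,d\nu$. By (\ref{equilibrium}), the process $G-V$ is independent of $V$. Take an independent copy $(\tilde G,\tilde V)$, and put $G_1=G$ and $G_2=\pm V+\tilde G-\tilde V$. Then $G_2$ has the law of $G$, and $E\{G_1(s)G_2(s')\}=\pm\gamma$ for all $s,s'$.

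By the functional central limit theorem and Skorokhod's representation, for each $\lambda_-$ in the sequence a Poisson process $N$ can be coupled with $G$ so that its standardized version $W$ satisfies $\sup_s|W(s)-G(s)|\to0$ in probability. The fourth moments are uniformly bounded, so $\sup_sE\{W(s)-G(s)\}^2\to0$. For $i=1,2$, draw $N_i$ from the conditional law of $N$ given $G=G_i$. Each $N_i$ is a unit-rate Poisson process, and $E\{W_1(s)W_2(s')\}\to\pm\gamma$ uniformly.
\end{proof}

A fixed coupling of Poisson processes can thus keep the correlation near $\pm1$ only if $\lambda_+/\lambda_-$ is near one. The BCP distribution with a fixed $\phi$ does so over much longer intervals, although it too has a limit.

\begin{proposition}\label{bcpwindow}
Consider a sequence of intervals $I=[\lambda_-,\lambda_+]\subset(0,\infty)$, and fix a sign. One can choose a value of $\phi$ for each interval so that the BCP correlation tends to $\pm1$, with the chosen sign, uniformly over $\lambda_1,\lambda_2\in I$, if and only if $\lambda_+/\lambda_-^2\to0$.
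\end{proposition}

\begin{proof}
Put $\delta=e^\phi-1$. The right side of (\ref{bcp}) tends to one if and only if $u\to0$ and $u\lambda_2\to\infty$. Uniformly over $I^2$, this means that $\lambda_+\delta^2\to0$ and $\lambda_-^2\delta^2\to\infty$. These two conditions force $\lambda_+/\lambda_-^2\to0$. Conversely, if $\lambda_+/\lambda_-^2\to0$, both hold for $\delta^2=1/(\lambda_-\sqrt{\lambda_+})$. In that case $\lambda_-\to\infty$ and $\delta\to0$, so $\delta$ may be given either sign.
\end{proof}

\section{Concluding remarks}\label{conclusion}

We have determined the range of contemporaneous correlation of the waiting-time construction, for each ratio of the means and overall. The construction cannot improve on the BCP-INGARCH process without giving up part of its range: correlations below $-\log2$ are impossible, and strong correlation of either sign requires means of comparable size. Letting the copula depend on the state does not help. A more general fixed coupling of Poisson processes can help only while the means stay in a short interval on the logarithmic scale.

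Two questions remain open. First, in dimension three or more Theorem \ref{mainthm} restricts each entry of the conditional correlation matrix, but we have not described the set of attainable matrices. Second, \citet{pbo2020} also ask about the model of \citet{cuietal2020}, where a copula enters through a multiplicative factor in the probability function. That model is not built from waiting times, and our results do not cover it.

\begin{thebibliography}{99}

\bibitem[Armillotta and Fokianos(2024)]{armfok2024}
Armillotta, M. and Fokianos, K. (2024). Count network autoregression. {\it Journal of Time Series Analysis} {\bf 45}, 584--612.

\bibitem[Berkhout and Plug(2004)]{berplu2004}
Berkhout, P. and Plug, E. (2004). A bivariate Poisson count data model using conditional probabilities. {\it Statistica Neerlandica} {\bf 58}, 349--364.

\bibitem[Chiu et al.(2017)]{chietal2017}
Chiu, M., Jackson, K.R. and Kreinin, A. (2017). Correlated multivariate Poisson processes and extreme measures. arXiv:1702.00376.

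\bibitem[Cui et al.(2020)]{cuietal2020}
Cui, Y., Li, Q. and Zhu, F. (2020). Flexible bivariate Poisson integer-valued GARCH model. {\it Annals of the Institute of Statistical Mathematics} {\bf 72}, 1449--1477.

\bibitem[Cui and Zhu(2018)]{cuizhu2018}
Cui, Y. and Zhu, F. (2018). A new bivariate integer-valued GARCH model allowing for negative cross-correlation. {\it TEST} {\bf 27}, 428--452.

\bibitem[Debaly and Truquet(2019)]{debtru2019}
Debaly, Z.M. and Truquet, L. (2019). Stationarity and moment properties of some multivariate count autoregressions. arXiv:1909.11392.

\bibitem[Fokianos et al.(2020)]{foketal2020}
Fokianos, K., St{\o}ve, B., Tj{\o}stheim, D. and Doukhan, P. (2020). Multivariate count autoregression. {\it Bernoulli} {\bf 26}, 471--499.

\bibitem[Grenander(1950)]{gre1950}
Grenander, U. (1950). Stochastic processes and statistical inference. {\it Arkiv f\"or Matematik} {\bf 1}, 195--277.

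\bibitem[Griffiths et al.(1979)]{grietal1979}
Griffiths, R.C., Milne, R.K. and Wood, R. (1979). Aspects of correlation in bivariate Poisson distributions and processes. {\it Australian Journal of Statistics} {\bf 21}, 238--255.

\bibitem[Hunter(1974)]{hun1974}
Hunter, J.J. (1974). Renewal theory in two dimensions: asymptotic results. {\it Advances in Applied Probability} {\bf 6}, 546--562.

\bibitem[Hunter(1977)]{hun1977}
Hunter, J.J. (1977). Renewal theory in two dimensions: bounds on the renewal function. {\it Advances in Applied Probability} {\bf 9}, 527--541.

\bibitem[Liu(2012)]{liu2012}
Liu, H. (2012). {\it Some Models for Time Series of Counts}. PhD thesis, Columbia University.

\bibitem[Moran(1967)]{mor1967}
Moran, P.A.P. (1967). Testing for correlation between non-negative variates. {\it Biometrika} {\bf 54}, 385--394.

\bibitem[Piancastelli et al.(2020)]{pbo2020}
Piancastelli, L.S.C., Barreto-Souza, W. and Ombao, H. (2020). Flexible bivariate INGARCH process with a broad range of contemporaneous correlation. arXiv:2011.08799.

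\bibitem[Tchen(1980)]{tch1980}
Tchen, A.H. (1980). Inequalities for distributions with given marginals. {\it Annals of Probability} {\bf 8}, 814--827.

\end{thebibliography}

\end{document}
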